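# Distillation with exponentially extendible channels and the tightness of unextendibility bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the converse bounds of the resource theory of unextendibility can be improved. We consider $n$ copies of a finite-dimensional state, processed by a $k$-extendible channel in the sense of Kaur, Das, Wilde, and Winter, with $k=\lceil 2^{nK}\rceil$. If the state is not two-extendible and has PPT distillable entanglement $D$, we show that every distillation rate below $2D-K$ is achievable, and that the rate is unbounded when $K<D$. For the qubit erasure channel with erasure probability $0<p<1/2$, we also prove a new converse. Here the known bound equals $1-p$ for every $K>1-p$. The optimal rate tends to this value as $K$ decreases to $1-p$, and it falls away from it with initial slope exactly $-1$. It exceeds the unassisted capacity $1-2p$ for all $K<1$. For error below $1/2$, it equals that capacity for all $K>2(1-p)$.

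## I. Introduction

A basic problem in quantum information theory is to find how much entanglement Alice and Bob can extract from $n$ copies of a noisy state, or $n$ uses of a noisy channel, when classical messages travel only from Alice to Bob. Such one-way protocols are hard to optimize over. Kaur, Das, Wilde, and Winter [KDWW19, KDWW21] therefore enlarged them to the $k$-extendible channels, which are described by semidefinite constraints, and proved a converse for this larger class. We call it the *unextendibility bound*. At small blocklengths it improves substantially on bounds that allow two-way communication.

Two questions determine the reach of this method. Is the unextendibility bound tight for $k$-extendible channels? And how large must $k$ be before these channels distill no more than one-way protocols do?

We study both questions for $k=\lceil 2^{nK}\rceil$. Let $\rho$ be a state that is not two-extendible, and let $D$ be its distillable entanglement under PPT channels. We construct $k$-extendible channels that achieve every rate below $2D-K$, and every finite rate when $K<D$. Thus this relaxation of one-way protocols can approach the two-way rate, even where its own converse is finite. It follows that, for such states, no choice of $k$ makes the unextendibility bound asymptotically smaller than $D$.

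For the qubit erasure channel with $0<p<1/2$, the construction is optimal to first order at the threshold $K=1-p$. Writing $q=1-p$, we obtain the following asymptotic rates.

| Exponent of $k$ | Unextendibility bound | Optimal assisted rate |
|---|---|---|
| $K<q$ | $\infty$ | $\infty$ |
| $K=q+s$, $s\downarrow0$ | $q$ | $q-s+O(s^2)$ |
| $q<K<1$ | $q$ | strictly between $1-2p$ and $q$ |
| $K>2q$, error below $1/2$ | $q$ | $1-2p$ |

For example, take $p=0.35$ and $K=0.7$. The unassisted capacity is $0.3$, the unextendibility bound is $0.65$, and the optimal assisted rate lies between $0.600$ and $0.609$.

Section II fixes notation and states the results that we use. Section III constructs the channels, and Section IV derives the asymptotic lower bounds. Section V treats the depolarizing and erasure channels and contains the new converse. Section VI lists open questions.

*Note on related work*: Pankowski *et al.* [PBHS13] showed that, at fixed $k$, maps with an extendible Choi operator can distill even from product states. They use many copies to identify the correct receiver, an idea that also underlies our case $K<D$. Their maps need not preserve trace or obey a no-signaling condition. Berta *et al.* [BBFS22] proved convergence of a hierarchy with a stricter no-signaling condition than that of [KDWW21]. Our converse covers their channels, but we do not claim our construction for them. Singh *et al.* [SHPW25] extended the unextendibility bound to secret key.

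Lami [Lam26] proved that squashed entanglement bounds PPT distillable entanglement, which is a monogamy statement for tests with a small partial transpose. We need a different statement, with noncommuting weights and exponentially many receivers. Kondra *et al.* [KBK+26] proved the strong converse for unassisted codes over degradable channels, and our converse uses their estimate for overlapping decoders. To our knowledge, the finite assisted rates at exponential $k$ have not previously been bounded beyond the one-way rate from below and the unextendibility bound from above, apart from what convergence of the hierarchy gives at sufficiently large $K$.

## II. Preliminaries

### A. Tests and $k$-extendible channels

All systems are finite-dimensional, logarithms have base two, and $\|\cdot\|$ is the operator norm. We write $\Phi=|\Phi\rangle\langle\Phi|$ for a maximally entangled state. For an operator $X$ on $AB$, we write $X_i$ for its copy on $AB_i$ inside $AB_1\cdots B_k$.

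A *test* is an operator $0\le\Lambda\le I$. For a test on $AB$, define
$$
h(\Lambda):=\|\Lambda^{\Gamma}\|,\qquad \kappa(\Lambda):=\|\Lambda_1^{1/2}\Lambda_2^{1/2}\|,
$$
where $\Gamma$ is the partial transpose. The value of $h$ does not depend on which party is transposed. Both quantities are multiplicative under tensor products.

A state on $AB$ is $k$-extendible if it is the marginal of a state on $AB_1\cdots B_k$ that is invariant under permutations of the $B_i$.

**Definition 1 ([KDWW21]).** A channel $\mathcal N_{AB\to A'B'}$ is *$k$-extendible* if there is a channel $\mathcal M_{AB_1\cdots B_k\to A'B_1'\cdots B_k'}$, covariant under permutations of the $k$ Bobs, whose output marginal on $A'B_i'$ always equals $\mathcal N$ applied to the input marginal on $AB_i$.

These channels include one-way LOCC and are closed under composition. A $k$-extendible channel is also $k'$-extendible for $k'\le k$.

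### B. Distillation rates and the unextendibility bound

Fix $\varepsilon\in(0,1)$. Let $D^{(k)}(\rho,n,\varepsilon)$ be the supremum of $\frac1n\log M$ over $k$-extendible channels with $|A'|=|B'|=M$ and $\operatorname{Tr}[\Phi\,\mathcal N(\rho^{\otimes n})]\ge1-\varepsilon$. For $K>0$, set $k_n:=\lceil2^{nK}\rceil$ and
$$
\underline R_K^{\varepsilon}(\rho):=\liminf_{n\to\infty}D^{(k_n)}(\rho,n,\varepsilon),\qquad
\overline R_K^{\varepsilon}(\rho):=\limsup_{n\to\infty}D^{(k_n)}(\rho,n,\varepsilon).
$$
The depolarizing and erasure channels can be simulated from their Choi states by teleportation. For them, $D^{(k)}$ of the Choi state equals the assisted quantum capacity $Q^{(k)}_{\mathrm{II}}$ of [KDWW21, Section IV C].

Let $\beta_k$ be the maximum, over $k$-extendible states $\sigma$, of the minimum of $\operatorname{Tr}\Lambda\sigma$ over tests with $\operatorname{Tr}\Lambda\rho^{\otimes n}\ge1-\varepsilon$. The unextendibility bound [KDWW21, Theorem 2] states that every protocol as above satisfies $\beta_k\le\frac1M+\frac1k-\frac1{Mk}$. Equivalently,
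$$
\log M\le U_k^\varepsilon(\rho^{\otimes n}):=\log\frac{k-1}{k\beta_k-1},\tag{1}
$$
where the right side is $\infty$ if $k\beta_k\le1$.

### C. Results used below

**(F1)** For every operator $X$ on $AB$, we have $\|X\|\le|A|\,\|X^{\Gamma}\|$ [Tom83].

**(F2)** Let $D_{\mathrm{PPT}}(\rho)$ be the distillable entanglement under PPT channels, which is at least the two-way distillable entanglement. If $0<r<D_{\mathrm{PPT}}(\rho)$, there are tests $\Lambda^{(n)}$ with $h(\Lambda^{(n)})\le2^{-nr}$ and $\operatorname{Tr}\Lambda^{(n)}\rho^{\otimes n}\to1$ [Rai01, Theorem 3.1].

**(F3)** For $\omega,\tau\ge0$, some POVM $\{P_x\}$ satisfies [FC95]
$$
\operatorname{Tr}\sqrt{\omega^{1/2}\tau\omega^{1/2}}=\sum_x\sqrt{\operatorname{Tr}[P_x\omega]\operatorname{Tr}[P_x\tau]}.
$$

**(F4)** In probabilistic port-based teleportation, the sender holds a $d$-dimensional input $X$ and a system $R$ entangled with $\nu$ ports of dimension $d$. There are a resource state and a measurement on $XR$, with outcomes $0,\dots,\nu$, such that outcome $i\ge1$ transfers the input exactly to port $i$, including its correlations with other systems. These outcomes have input-independent probabilities that sum to $\nu/(\nu+d^2-1)$ [SSMH17, Theorem 4].

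## III. Constructing $k$-extendible channels from tests

The difficulty in building a $k$-extendible channel is that Bob $i$'s marginal must depend on the input marginal on $AB_i$ alone, exactly and for every input. We first reduce this requirement to one operator inequality, and then verify the inequality by a monogamy argument.

### A. A cloning construction

The next lemma uses superpositions of the kind familiar from asymmetric cloning [KKR09], with operators as coefficients.

**Lemma 1.** *Let $M,k\ge2$, and let $\widetilde\Lambda\ge0$ act on $AB$. Suppose that linear maps $T,T_1,\dots,T_k$ from $\mathcal H_{AB_1\cdots B_k}$ to a common space satisfy $T_i^\dagger T_i=\widetilde\Lambda_i$ and*
$$
(M-1)T^\dagger T+\sum_{i=1}^k(T_i-T)^\dagger(T_i-T)\le\Big(1-\frac1M\Big)I.\tag{2}
$$
*Then some $k$-extendible channel with $|A'|=|B'|=M$ satisfies $\mathcal N^\dagger(\Phi)=\widetilde\Lambda$.*

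**Proof.** Let $|e_i\rangle$ be $|\Phi\rangle_{A'B_i'}$ tensored with $|0\rangle$ on every other $B_j'$. Direct calculation gives $\langle e_i|e_j\rangle=F_{ij}$ and $\Phi_i|e_j\rangle=F_{ij}|e_i\rangle$, where
$$
F=\frac{(M-1)I+J}{M},\qquad F^{-1}=\frac{M}{M-1}\Big(I-\frac{J}{M-1+k}\Big),
$$
and $J$ is the $k\times k$ all-ones matrix. The dual vectors $|f_j\rangle:=\sum_l(F^{-1})_{lj}|e_l\rangle$ satisfy $\Phi_i|f_j\rangle=\delta_{ij}|e_i\rangle$. Hence $V:=\sum_j|f_j\rangle\otimes T_j$ obeys $V^\dagger\Phi_iV=\widetilde\Lambda_i$.

With $S:=\sum_iT_i$, we also have
$$
\Big(1-\frac1M\Big)V^\dagger V=\sum_iT_i^\dagger T_i-\frac{S^\dagger S}{M-1+k}.
$$
The left side of (2) exceeds this by $(M-1+k)Y^\dagger Y$, where $Y=T-S/(M-1+k)$. Therefore $V^\dagger V\le I$.

Apply $V$ and discard the auxiliary space. Complete this operation to a channel by preparing $|1\rangle_{A'}|0\rangle^{\otimes k}$ on the remaining outcome, and note that every $\Phi_i$ annihilates this vector. Then twirl the output with a Haar-random $U\otimes\overline U^{\otimes k}$. On input $\omega$, the marginal on $A'B_i'$ is
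$$
\operatorname{Tr}[\widetilde\Lambda\,\omega_{AB_i}]\,\Phi+\operatorname{Tr}[(I-\widetilde\Lambda)\,\omega_{AB_i}]\,\frac{I-\Phi}{M^2-1}.
$$
This is the same channel $\mathcal N$ applied to $\omega_{AB_i}$ for each $i$. Averaging over permutations of the Bobs makes the extension covariant and preserves these marginals. ∎

### B. Monogamy with noncommuting weights

The following lemma bounds a sum of positive operators through products with distinct indices. Its proof is in Appendix A.

**Lemma 2.** *Let $m\ge1$ be an integer and $a:=2(m+2)!$. Suppose that positive operators $X_1,\dots,X_k$ on one space satisfy, for every $i$ and every $\mathcal I\subseteq\{1,\dots,k\}$,*
$$
\|X_i\|\le\gamma,\qquad\Big\|\sum_{j\ne i}X_i^{1/2}X_jX_i^{1/2}\Big\|\le\eta,\qquad
\Big\|\sum_{\substack{i_1,\dots,i_m\in\mathcal I\\ \text{distinct}}}X_{i_1}\cdots X_{i_m}\Big\|\le\frac{y^m}{2k}.
$$
*Then $\|\sum_iX_i\|\le\gamma+a\sqrt\eta+(\gamma y^m)^{1/(m+1)}$.*

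For the rest of this section, given a test $\Lambda$ on $AB$ and integers $k\ge2$ and $m\ge1$, we write
$$
g:=(k|A||B|)^{1/m}\,h(\Lambda).
$$

**Proposition 1.** *For every $\delta>0$ and $m\ge1$, there are $\kappa_0,C_1>0$, depending only on $\delta$ and $m$, with the following property. If $\kappa(\Lambda)\le\kappa_0$, and $\Pi_1,\dots,\Pi_k$ are tests on a further system $E$ with $\sum_i\Pi_i\le L\,I$, then*
$$
\Big\|\sum_{i=1}^k\Lambda_i\otimes\Pi_i\Big\|\le1+\delta+C_1\,g\sqrt{kL}.
$$

**Proof.** Write $h=h(\Lambda)$ and $\kappa=\kappa(\Lambda)$. For distinct indices, transposition on $A$ reverses a product:
$$
(\Lambda_{i_1}\cdots\Lambda_{i_m})^{\Gamma_A}=\Lambda_{i_m}^{\Gamma_A}\cdots\Lambda_{i_1}^{\Gamma_A}.
$$
This holds because operators on different Bobs commute. By (F1), $\|\Lambda_{i_1}\cdots\Lambda_{i_m}\|\le|A|h^m$.

Since $\sum_i\Pi_i^2\le L\,I$, every unit vector $\varphi$ satisfies $\sum_{i_1,\dots,i_m}\|\Pi_{i_1}\cdots\Pi_{i_m}\varphi\|^2\le L^m$. Put $X_i:=\Lambda_i\otimes\Pi_i$ and $y:=2g\sqrt{kL}$. For distinct indices ranging over any set $\mathcal I$, the triangle and Cauchy–Schwarz inequalities give
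$$
\Big\|\sum X_{i_1}\cdots X_{i_m}\Big\|\le|A||B|\,h^m(kL)^{m/2}\le\frac{y^m}{2k}.\tag{3}
$$

To bound $\eta$, fix $i$. For $j\neq i$, the operator $\Lambda_j':=\Lambda_i^{1/2}\Lambda_j\Lambda_i^{1/2}$ is a test across the cut $AB_i:B_j$. Its norm is $\kappa^2$, and its partial transpose on $B_j$ has norm at most $h$. The argument above, with $AB_i$ in place of $A$, shows that (3) also holds for $X_j':=\Lambda_j'\otimes\Pi_j$, where we set $X_i':=0$.

Let $N':=\|\sum_jX_j'\|$. Lemma 2 applies to this family with $\gamma=\kappa^2$ and $\eta=\kappa^2N'$, and it yields
$$
N'\le\kappa^2+a\kappa\sqrt{N'}+(\kappa^2+y).
$$
Since $a\kappa\sqrt{N'}\le(N'+a^2\kappa^2)/2$, we get $N'\le(a^2+4)\kappa^2+2y$.

Now $\sum_{j\ne i}X_i^{1/2}X_jX_i^{1/2}=\Pi_i^{1/2}\big(\sum_jX_j'\big)\Pi_i^{1/2}$ has norm at most $N'$. A second application of Lemma 2 gives
$$
\Big\|\sum_iX_i\Big\|\le1+a\sqrt{a^2+4}\,\kappa+a\sqrt{2y}+y^{m/(m+1)}.
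$$
Choose $\kappa_0$ so that the second term is at most $\delta/2$. The last two terms vanish as $y\to0$ and grow sublinearly, so their sum is at most $\delta/2+C_1y/2$ for a suitable $C_1$. ∎

### C. One-shot achievability

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and integer $m\ge1$, there are $\kappa_0>0$ and $C\ge2$, depending only on $\varepsilon$ and $m$, with the following property. Let $\Lambda$ be a test with $\kappa(\Lambda)\le\kappa_0$, and let $k\ge2$ and $M\ge C$ be integers. Suppose that*
$$
\text{(a)}\quad Ckg\le1\qquad\text{or}\qquad\text{(b)}\quad CMkg^2\log k\le1 .
$$
*Then some $k$-extendible channel with $|A'|=|B'|=M$ satisfies $\mathcal N^\dagger(\Phi)\ge(1-\varepsilon)\Lambda$.*

**Proof.** Put $\delta:=\varepsilon/10$, take $\kappa_0$ and $C_1$ from Proposition 1, and require $C\ge\max\{1,C_1\}/\delta$. It suffices to find $c\ge0$ and maps with $T^\dagger T=cI$ and $T_i^\dagger T_i=\Lambda_i+cI$ such that
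$$
Mc\le\delta,\qquad\Delta:=\sum_i(T_i-T)^\dagger(T_i-T)\le(1+6\delta)I.\tag{4}
$$
Indeed, $(1-\varepsilon)(1+7\delta)\le1-1/M$. After multiplying all maps by $\sqrt{1-\varepsilon}$, Lemma 1 applies with $\widetilde\Lambda=(1-\varepsilon)(\Lambda+cI)$.

In case (a), take $c=0$, $T=0$, and $T_i=\Lambda_i^{1/2}$. Proposition 1 with trivial $E$, $\Pi_i=1$, and $L=k$ gives (4).

In case (b), take $c:=\delta/M$. For contractions $Z_1,\dots,Z_k$ on $\mathcal H_{AB_1\cdots B_k}$, set
$$
T:=\begin{pmatrix}\sqrt c\,I\\0\end{pmatrix},\qquad
T_i:=\begin{pmatrix}Z_i\\(I-Z_i^\dagger Z_i)^{1/2}\end{pmatrix}(\Lambda_i+cI)^{1/2}.
$$
Then $\Delta=\sum_i\big[\Lambda_i+2cI-2\sqrt c\operatorname{Re}\big(Z_i(\Lambda_i+cI)^{1/2}\big)\big]$ is positive and affine in the $Z_i$. By the minimax theorem,
$$
\min_{Z_1,\dots,Z_k}\|\Delta\|=\max_\omega\sum_i\Big[\operatorname{Tr}\omega\Lambda_i+2c-2\sqrt c\,\big\|(\Lambda_i+cI)^{1/2}\omega\big\|_1\Big],\tag{5}
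$$
where $\omega$ ranges over states on $AB_1\cdots B_k$.

Fix $\omega$ and put $\tau_i:=\omega^{1/2}\Lambda_i\omega^{1/2}$. The trace norm in (5) equals $\operatorname{Tr}\sqrt{\omega^{1/2}(\tau_i+c\omega)\omega^{1/2}}$. Choose a POVM $\{P_{ix}\}_x$ that attains it in (F3), and define
$$
w_{ix}:=\operatorname{Tr}P_{ix}\omega,\qquad\lambda_{ix}:=\operatorname{Tr}[P_{ix}\tau_i]/w_{ix}.
$$
Outcomes with $w_{ix}=0$ can be omitted because $\tau_i\le\omega$. The sum in (5) is then
$$
\sum_{i,x}w_{ix}\big(\sqrt{\lambda_{ix}+c}-\sqrt c\big)^2
\le\sum_{i,x}w_{ix}\lambda_{ix}\min\Big\{1,\frac{\lambda_{ix}}{4c}\Big\}
=\frac1{4c}\int_0^{4c}\mu(t)\,dt,\tag{6}
$$
where $\mu(t):=\sum_{i,x:\,\lambda_{ix}\ge t}w_{ix}\lambda_{ix}\le k$.

We bound $\mu=\mu(t)$ for a fixed $t>0$, and may assume $\mu>0$. Let $\psi$ be the canonical purification of $\omega$, with purifying system $E$, so that $\langle\psi|X\otimes P^{\mathsf T}|\psi\rangle=\operatorname{Tr}[\omega^{1/2}X\omega^{1/2}P]$. Define tests $\Pi_i:=\sum_{x:\,\lambda_{ix}\ge t}P_{ix}^{\mathsf T}$ on $E$. They satisfy
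$$
\langle\psi|\sum_i\Lambda_i\otimes\Pi_i|\psi\rangle=\mu,\qquad\langle\psi|\sum_i I\otimes\Pi_i|\psi\rangle\le\frac\mu t.
$$

Put $L:=\mu/(\delta t)$ and $Y:=(I+\sum_i\Pi_i/L)^{-1/2}$. The tests $Y\Pi_iY$ sum to at most $L\,I$, and $\|Y^{-1}\psi\|^2\le1+\delta$. Apply Proposition 1 to these tests and evaluate on $Y^{-1}\psi$:
$$
\mu\le(1+\delta)\Big(1+\delta+C_1g\sqrt{\tfrac{k\mu}{\delta t}}\Big)\le(1+\delta)^2+\delta\mu+\frac{C_1^2kg^2}{\delta^2t}.
$$
The second step is the arithmetic–geometric mean inequality. Since $\delta\le1/10$, we conclude that
$$
\mu(t)\le1+4\delta+\frac{2C_1^2kg^2}{\delta^2t}.
$$

In (6), use $\mu\le k$ for $t\le4c\delta/k$ and the last bound elsewhere. This gives
$$
\min_{Z_1,\dots,Z_k}\|\Delta\|\le1+5\delta+\frac{C_1^2}{2\delta^3}\,Mkg^2\ln\frac k\delta .
$$
By (b), the last term is at most $\delta$ when $C$ is large enough in terms of $\delta$ and $C_1$. This proves (4). ∎

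## IV. Lower bounds on distillation assisted by $k$-extendible channels

The hypothesis on $\kappa$ in Theorem 1 costs only a constant number of copies.

**Lemma 3.** *If $\rho_{AB}$ is not two-extendible, there are tests $\Theta^{(\ell)}$ on $A^\ell B^\ell$ with $\operatorname{Tr}\Theta^{(\ell)}\rho^{\otimes\ell}\to1$ and $\kappa(\Theta^{(\ell)})\to0$.*

**Proof.** By convex separation, there is a Hermitian $H$ with $\operatorname{Tr}H\rho=2$ and $\operatorname{Tr}H\sigma\le0$ for every two-extendible $\sigma$. The latter condition gives $H_1+H_2\le0$, so $\|e^{\theta H_1}e^{\theta H_2}\|\le1+O(\theta^2)$. Fix a small $\theta>0$ with $\xi:=e^{-2\theta}\|e^{\theta H_1}e^{\theta H_2}\|<1$.

Let $\Theta^{(\ell)}$ be the spectral projection onto $[\ell,\infty)$ of the sum of $H$ over the $\ell$ copies. The law of large numbers gives $\operatorname{Tr}\Theta^{(\ell)}\rho^{\otimes\ell}\to1$. Moreover, $\|\Theta^{(\ell)}(e^{-\theta H})^{\otimes\ell}\|\le e^{-\theta\ell}$, and hence
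$$
\|\Theta_1^{(\ell)}\Theta_2^{(\ell)}\|\le e^{-2\theta\ell}\big\|(e^{\theta H_1}e^{\theta H_2})^{\otimes\ell}\big\|=\xi^\ell.\qquad∎
$$

**Theorem 2.** *Let $\rho_{AB}$ be a state that is not two-extendible, and let $D=D_{\mathrm{PPT}}(\rho)$. For every $K>0$ and $\varepsilon\in(0,1)$,*
$$
\underline R_K^\varepsilon(\rho)\ge2D-K.
$$
*If $K<D$, then $\underline R_K^\varepsilon(\rho)=\infty$.*

**Proof.** If $K<D$, take any $R>0$ and $r\in(K,D)$. Otherwise, we may assume $2D>K$. In that case take $0<R<2D-K$ and $r<D$ with $R+K<2r$. Choose $m$ so large that $\zeta:=(K+\log|A||B|)/m$ satisfies $K+\zeta<r$ in the first case and $R+K+2\zeta<2r$ in the second.

Take $\kappa_0$ from Theorem 1 with parameters $\varepsilon/3$ and $m$. By Lemma 3, fix $\ell$ such that $\Theta^{(\ell)}$ accepts with probability at least $1-\varepsilon/3$ and $\kappa(\Theta^{(\ell)})\le\kappa_0$. With the tests from (F2), put $\Lambda:=\Lambda^{(n-\ell)}\otimes\Theta^{(\ell)}$.

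Then $\kappa(\Lambda)\le\kappa_0$, and $g=O(2^{-n(r-\zeta)})$ for $k=k_n$. For $M=\lceil2^{nR}\rceil$ and large $n$, condition (a) holds in the first case and condition (b) in the second. The resulting channel has fidelity at least $(1-\varepsilon/3)^3\ge1-\varepsilon$. ∎

This limits the unextendibility bound even when $k$ is optimized separately at every blocklength.

**Corollary 1.** *If $\rho$ is not two-extendible and $\varepsilon\in(0,1)$, then*
$$
\liminf_{n\to\infty}\frac1n\inf_{k\ge2}U_k^\varepsilon(\rho^{\otimes n})\ge D_{\mathrm{PPT}}(\rho).
$$

**Proof.** Let $0<K<D_{\mathrm{PPT}}(\rho)$. For large $n$, Theorem 2 gives a $k_n$-extendible protocol with $M\ge k_n$. For $k\le k_n$, this protocol is $k$-extendible, so (1) gives $U_k^\varepsilon\ge nK$. For $k>k_n$, we have $\beta_k\le\beta_{k_n}\le2/k_n$, and so $U_k^\varepsilon\ge\log(1/\beta_k)\ge nK-1$. ∎

## V. Examples

### A. Depolarizing channel

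The Choi state of the qubit depolarizing channel with total Pauli error probability $p$ is isotropic with fidelity $1-p$. For $p<1/4$ it is not two-extendible [JV13]. Its two-way distillable entanglement is at least the value at $p=1/4$, which is positive [BDSW96].

By Corollary 1, the optimized unextendibility bound is asymptotically at least one fixed positive constant per use, for all $p<1/4$. In contrast, the quantum capacity is at most $1-4p$ (see, e.g., [KBK+26]), which vanishes as $p\uparrow1/4$.

### B. Erasure channel

Let $q:=1-p$. The Choi state of the qubit erasure channel is
$$
\rho_p=q\,\Phi+p\,\tfrac I2\otimes|e\rangle\langle e|.
$$
For $0<p<1/2$, its one-way and two-way distillable entanglement are $1-2p$ and $q$, respectively [BDS97]. In particular, it is not two-extendible.

For these $p$ and every $K>q$, the unextendibility bound satisfies
$$
\lim_{n\to\infty}\tfrac1nU_{k_n}^\varepsilon(\rho_p^{\otimes n})=q.\tag{7}
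$$
The lower bound is Corollary 1. For the upper bound, dephase $\rho_p$ in the computational basis. The result is separable, commutes with $\rho_p$, and is at relative entropy $q$ from it. The classical Stein lemma then gives $\beta_{k_n}\ge2^{-nq-o(n)}$.

We now improve on (7). For $S\subseteq\{1,\dots,n\}$, let $\rho_S$ be the state with $\Phi$ at the positions in $S$ and $\frac I2\otimes|e\rangle\langle e|$ elsewhere. Call a protocol *symmetric* if $\Lambda:=\mathcal N^\dagger(\Phi)$ is invariant under permutations of the copies and under $U\otimes(\overline U\oplus1)$ on each copy.

Applying these symmetries at random is a one-way LOCC operation that fixes $\rho_p^{\otimes n}$. Every protocol can therefore be made symmetric without changing its fidelity. For a symmetric protocol, $f(w):=\operatorname{Tr}\Lambda\rho_S$ depends only on $w=|S|$, and the fidelity is the mean of $f$ under the binomial distribution with parameters $n$ and $q$.

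The next lemma turns groups of Bobs into decoders for different erasure patterns. Replacing a Bell pair by $|00\rangle$ costs at most a factor of two in fidelity, but reduces the required group size by a factor of four.

**Lemma 4.** *Consider a symmetric $k$-extendible protocol with output dimension $M$. Let $w=b+z\le n$ with integers $b,z\ge0$. Let $S_1,\dots,S_N$ be subsets of $\{b+1,\dots,n\}$ of size $z$, and let $r\ge1$ be an integer with $Nr4^z\le k$. Then*
$$
N\,\frac r{r+1}\,2^{-b}f(w)\le1+\frac1M\max_j\sum_{l\ne j}2^{|S_j\cap S_l|}.\tag{8}
$$

**Proof.** We build one input for the extension $\mathcal M$. Alice's first $b$ qubits are in the state $|0\rangle$. Each of her remaining qubits $t$ is maximally entangled with a reference qubit $X_t$.

Form $N$ disjoint groups of $r4^z$ Bobs. Each Bob in group $j$ holds $|0\rangle$ at the first $b$ positions and $|e\rangle$ at the other positions outside $S_j$. His qubits in $S_j$ form one port of the resource in (F4), with $d=2^z$. Each group has its own resource, with sending half $R_j$. Any remaining Bobs receive fixed inputs. Apply $\mathcal M$, and let $E_j$ consist of $R_j$ and the outputs of group $j$.

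Define a decoder from $X_{S_j}E_j$ to an $M$-dimensional system $\hat B_j$. It performs the teleportation measurement on $X_{S_j}R_j$ and returns the output of the indicated Bob, or a fixed state on failure.

This measurement acts on systems that $\mathcal M$ does not touch, so we may analyze it as if it came first. It succeeds with probability at least $r/(r+1)$. On success, Alice and the indicated Bob share $|00\rangle$ at the first $b$ positions, $\Phi$ on $S_j$, and erased pairs elsewhere. By Definition 1, their output is $\mathcal N$ applied to this state. The twirl of $|00\rangle\langle00|$ is $\Phi/2+(I-\Phi)/6\ge\Phi/2$, so this output has fidelity at least $2^{-b}f(w)$.

Let $V_j$ be a Stinespring isometry of decoder $j$, and put $W_j:=\langle\Phi|_{A'\hat B_j}V_j$. We have found one state on which every $W_j^\dagger W_j$ has expectation at least $\frac r{r+1}2^{-b}f(w)$.

It remains to bound the overlaps, as in [KBK+26, Eq. (25)]. Decoders $j\ne l$ share only the system $X_{S_j\cap S_l}$. Expand $V_j=\sum_xV_{j,x}\otimes\langle x|$ in a basis of that system, and likewise $V_l$. Each $V_{j,x}$ and $V_{l,x}$ is an isometry, and
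$$
W_jW_l^\dagger=\sum_xV_{l,x}^\dagger\big(\langle\Phi|_{A'\hat B_j}|\Phi\rangle_{A'\hat B_l}\big)V_{j,x}.
$$
The middle factor is $1/M$ times the identification of $\hat B_j$ with $\hat B_l$. Hence $\|W_jW_l^\dagger\|\le2^{|S_j\cap S_l|}/M$.

Finally, $\sum_jW_j^\dagger W_j$ has the same norm as the Hermitian block matrix $(W_jW_l^\dagger)_{j,l}$. That norm is at most the largest row sum of block norms, which gives (8). ∎

**Theorem 3.** *Let $0<p<1/2$, $q=1-p$, and $\varepsilon\in(0,1)$.*

1. *If $0<K<q$, then $\underline R_K^\varepsilon(\rho_p)=\infty$.*
2. *If $K>q$, put $s:=\min\{K-q,q\}$ and $u:=\min\{s,p\}$. Then*
$$
q-u\le\underline R_K^\varepsilon(\rho_p)\le\overline R_K^\varepsilon(\rho_p)\le q-u+u\log\Big(1+\frac u{s+p}\Big).\tag{9}
$$
3. *If $K>2q$ and $\varepsilon<1/2$, then $\underline R_K^\varepsilon(\rho_p)=\overline R_K^\varepsilon(\rho_p)=1-2p$.*

**Proof.** Since $D_{\mathrm{PPT}}(\rho_p)\ge q$, Theorem 2 gives part 1 and the lower bound $2q-K$. One-way protocols give the lower bound $q-p$. The larger of these two bounds is $q-u$.

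For the upper bounds, take a symmetric protocol with fidelity at least $1-\varepsilon$. By concentration of the binomial distribution, there is a $w$ with $|w-qn|\le n^{2/3}$ and $f:=f(w)\ge1-\varepsilon-o(1)$.

For part 2, fix $0<s'<s$, and set $z:=\lfloor ns'\rfloor$ and $b:=w-z$. Let $S,S'$ be independent uniform subsets of $\{b+1,\dots,n\}$ of size $z$. Then
$$
\Xi:=\mathbb E\,2^{|S\cap S'|}=\mathbb E\sum_{Z\subseteq S}\Pr[Z\subseteq S']\le\Big(1+\frac z{n-b}\Big)^z.
$$
The complements within $\{b+1,\dots,n\}$ have size $n-w$, and $|S\cap S'|=z-(n-w)+|S^c\cap S'^c|$. The same estimate applies to them. With $v:=\min\{z,n-w\}$, we obtain
$$
\Xi\le2^{z-v}\Big(1+\frac v{n-b}\Big)^v.\tag{10}
$$

Let $N:=\lceil2^{b+2}/f\rceil$, and draw $2N$ such subsets independently. For some outcome, the average over $j$ of $\sum_{l\ne j}2^{|S_j\cap S_l|}$ is at most $2N\Xi$. By Markov's inequality, we can keep $N$ of the subsets for which this sum is at most $4N\Xi$.

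For large $n$ we have $N4^z\le2^{w+z+3}/f\le k_n$, because $q+s'<K$. Lemma 4 therefore applies with $r=1$. The left side of (8) is at least $2$, so
$$
N2^{-b-2}f\le\frac{4N\Xi}{M}.
$$
Together with (10), this gives
$$
\log M\le w-v+v\log\Big(1+\frac v{z+n-w}\Big)+O(1).
$$
Divide by $n$, let $n\to\infty$, and then let $s'\uparrow s$. This proves (9).

For part 3, apply Lemma 4 with $b=0$, $z=w$, $N=2$, and $|S_1\cap S_2|=2w-n$. Choose a constant $r$ with $2(1-\varepsilon)r/(r+1)>1$. Since $K>2q$, the condition $2r4^w\le k_n$ holds for large $n$. Then (8) gives $M=O(2^{2w-n})$, so the rate is at most $1-2p$. ∎

**Remark 1.** As $K\downarrow q$, the two sides of (9) differ by at most $(K-q)^2/(p\ln2)$. The optimal rate is therefore
$$
q-(K-q)+O\big((K-q)^2\big).
$$
So the value $q$ in (7) cannot be replaced by any smaller constant valid for all $K>q$, and the slope in Theorem 2 is optimal at the threshold. On the other hand, $u/(s+p)\le1/2$, so (9) improves on (7) by at least $u\log(4/3)>0$ at every fixed $K>q$.

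**Remark 2.** The exponent beyond which $k$-extendible assistance stops increasing the rate lies in $[1,2(1-p)]$, for $\varepsilon<1/2$. This interval shrinks to a point as $p\uparrow1/2$. Hence the factor $2$ in part 3 cannot be replaced by a smaller constant independent of $p$.

## VI. Conclusions

We have shown that exponentially extendible channels retain much of the power of PPT channels on every state that is not two-extendible. For the erasure channel with $0<p<1/2$, they attain the unextendibility bound in the limit where it first becomes finite. Beyond that point the bound can be strictly improved, and we determined the optimal improvement to first order. For $K>2(1-p)$ and error below $1/2$, we determined it exactly. These statements are asymptotic and do not affect the small-blocklength gains found in [KDWW21].

Several questions remain. We have not found the exact rate for $1-p<K\le2(1-p)$, where the two sides of (9) differ. We do not know whether Theorem 2 holds for the stricter channels of [BBFS22]. It is also open whether $D_{\mathrm{PPT}}$ can be replaced by a larger entanglement measure in the rate $2D_{\mathrm{PPT}}-K$.

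## Appendix A: Proof of Lemma 2

We remove repeated indices by Möbius inversion over set partitions, a technique used for noncommutative moment inequalities by Pisier [Pis00].

The operator $\sum_iX_i$ has the same norm as the block matrix $(X_i^{1/2}X_j^{1/2})_{i,j}$. Let $G$ be this matrix with its diagonal blocks set to zero. Then
$$
\Big\|\sum_iX_i\Big\|\le\gamma+\|G\|.
$$
Let $E_i$ project onto block $i$. The second hypothesis says that $\|E_iG\|^2\le\eta$.

For a partition $\pi$ of $\{0,\dots,m+1\}$, define
$$
G_\pi:=\sum E_{i_0}GE_{i_1}G\cdots GE_{i_{m+1}},
$$
where the sum runs over index sequences that are constant on each part of $\pi$. The partition into singletons gives $G^{m+1}$. Let $G_*$ be the corresponding sum over sequences of distinct indices. Möbius inversion gives
$$
G_*=\sum_\pi c_\pi G_\pi,\qquad c_\pi=\prod_{P\in\pi}(-1)^{|P|-1}(|P|-1)!,\qquad\sum_\pi|c_\pi|=(m+2)!.
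$$

The diagonal blocks of $G_*$ vanish. For $i\ne j$, its $(i,j)$ block is $X_i^{1/2}\big(\sum X_{i_1}\cdots X_{i_m}\big)X_j^{1/2}$, summed over distinct indices outside $\{i,j\}$. Each block has norm at most $\gamma y^m/(2k)$, so $\|G_*\|\le\gamma y^m/2$.

Now suppose that $\pi$ has a part with at least two elements, and select one pair of positions in that part. Consider every other pair of positions that share a part of $\pi$. At both positions of such a pair, insert the same matrix $\sum_i\zeta_iE_i$, where the $\zeta_i$ are independent uniform signs, drawn afresh for each pair. Taking the expectation forces the two indices to be equal. Hence
$$
G_\pi=\mathbb E\Big[Y_0\Big(\sum_iE_iGY_1E_i\Big)Y_2\Big],
$$
where the sum over $i$ enforces equality for the selected pair. Here $Y_0,Y_1,Y_2$ are products of sign matrices and, in total, $m$ factors of $G$. The middle operator is block diagonal, so its norm is at most $\sqrt\eta\,\|Y_1\|$. Thus $\|G_\pi\|\le\sqrt\eta\,\|G\|^m$.

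Since $G$ is Hermitian, these estimates give
$$
\|G\|^{m+1}\le\frac{\gamma y^m}2+(m+2)!\,\sqrt\eta\,\|G\|^m.
$$
If $\|G\|>a\sqrt\eta$, the last term is at most $\|G\|^{m+1}/2$, and so $\|G\|^{m+1}\le\gamma y^m$. In either case, $\|G\|\le a\sqrt\eta+(\gamma y^m)^{1/(m+1)}$. ∎
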